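\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}

\title{A Note on Kill-all Go \\ When White Has One Stone Left}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Kill-all Go, Black wins only by capturing every white stone.
If White has no stone left to play, Benson's theorem decides the winner in polynomial time.
We ask how many stones White needs before the problem becomes hard, and the answer depends on the suicide rule.
For a given position on an $n\times n$ board, with free passing and the basic ko rule, we prove that deciding whether Black wins is:
(i) NP-complete if suicide is forbidden and White has one stone,
(ii) in P if suicide is allowed and White has one stone, and
(iii) NP-hard if suicide is allowed and White has two stones.
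Result (i) also holds with positional superko.
\end{abstract}

\section{Introduction}

Some groups in Go survive even if their owner never moves again.
The next safest groups are those that need at most one answer, however long the attack lasts.
Groups of the first kind are easy to recognize.
This note is about the second kind.

We define \emph{Kill-all Go with $k$ stones} as follows.
A legal position on an $n\times n$ board is given, with $n\ge2$ and White to move.
White may place at most $k$ stones during the rest of the game, at times of his choice, and Black may place any number.
Both players may pass, and passes do not end the game.
Black wins as soon as no white stone is on the board, and White wins if this never happens.
The problem is to decide whether Black wins.
We use the basic ko rule unless we say otherwise.

A move is a \emph{suicide} if it captures nothing and leaves its own chain without liberties.
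Chinese and Japanese rules forbid suicide.
Some other rulesets allow it, and then the chain is removed.
The difference rarely matters in play.
We show that it determines where hardness begins: at one stone if suicide is forbidden, and at two stones if it is allowed.

\section{Related Work}

In 1976, Benson \cite{benson} characterized the chains that cannot be captured when their owner always passes.
This solves the case $k=0$.
Its adaptation to rules with suicide is folklore, and we reprove that adaptation in Section 4.
In 1992, Popma and Allis \cite{popma} graded life by the number of times the defender can afford to pass, whereas we count the times he plays.
M\"uller \cite{muller} in 1997 and Randall et al.\ \cite{randall} in 2022 gave sufficient conditions for safety when the defender answers threats.
Solvers for Kill-all Go use Benson's test to recognize won positions \cite{shih}.

On the side of hardness, Go is PSPACE-hard by Lichtenstein and Sipser \cite{ls}, and EXPTIME-complete with Japanese rules by Robson \cite{robson}.
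Cr\^a\c{s}maru \cite{crasmaru} found an NP-complete class of life and death problems.
In 2019, Zhang \cite{zhang} confirmed a conjecture of Saffidine et al.\ \cite{saffidine} by extending the first two results to Kill-all Go.
In all these reductions, the number of moves of the defender grows with the instance.
We know of no earlier hardness result in which that number is bounded, and of no earlier complexity separation due to the suicide rule.

Two of our tools have predecessors.
The layered formulas below follow the layouts of Pilz \cite[Theorem 10]{pilz}, although we prove the version that we need directly.
Our crossover gadget adapts the update rule of modified bootstrap percolation \cite{holroyd}.

\section{Complexity with Suicide Forbidden}

\subsection{Overview of the Reduction}

A \emph{chain} is a connected component of white stones, unless we call it black.
A \emph{region} is a connected component of the points that are not white.
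Every region of a legal position contains an empty point.
A region is \emph{vital} for a chain if all its empty points are adjacent to that chain.
Given a set $X$ of chains, a \emph{support} of $C\in X$ is a region that is vital for $C$ and is adjacent only to chains of $X$.
A nonempty set $X$ is \emph{living} if each of its chains has two supports.
The points of a captured chain are called \emph{vacated}.
They are adjacent to no other chain.

Benson's theorem \cite{benson} says the following when White always passes.
No chain of a living set can be captured.
If there is no living set, Black can capture all chains.
She needs to play only on liberties of white chains to do so.
She picks a chain with at most one vital region and fills its liberties, those in that region last.
Each region in which she played then contains vacated points, so there is still no living set, and she repeats.

In our reduction, Black has to start by capturing one large chain $A$.
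To fill the liberties of $A$, she must choose a truth assignment and one literal of each clause.
White can use his stone to challenge one chosen literal, and he obtains a living set if it is false.

\textbf{Layered formulas.}
A CNF formula is \emph{layered} if its variables are arranged in ordered rows $1,\dots,m$ and its clauses in ordered rows $0,\dots,m$, with two properties.
First, a variable of row $t$ has one or two positive occurrences, all in clause row $t-1$, and one or two negative occurrences, all in clause row $t$.
Second, the segments that represent the occurrences between two neighbouring rows do not cross.

Satisfiability of layered formulas is NP-hard.
Take a 3-CNF formula in which every literal occurs.
For each of its variables, put a clause $t\vee f$ in row 0, where $t$ and $f$ stand for the two literals.
A variable $p$ is carried to the next row by a clause $\neg p\vee p'$, and it is duplicated by two such clauses.
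Two neighbours $p,q$ are exchanged into $q',p'$ by three rows of clauses:
\begin{gather*}
(\neg p\vee p_1)\ (\neg p\vee r)\ (\neg q\vee r)\ (\neg q\vee q_1),\\
(\neg p_1\vee p_2)\ (\neg r\vee u\vee v\vee w)\ (\neg q_1\vee q_2),\\
(\neg p_2\vee\neg u)\ (\neg u\vee q')\ (\neg v\vee q')\ (\neg v\vee p')\ (\neg w\vee p')\ (\neg w\vee\neg q_2).
\end{gather*}
These clauses imply $p\Rightarrow p'$ and $q\Rightarrow q'$.
They can always be satisfied with $p'=p$ and $q'=q$, by taking $r=p\vee q$, $u=\neg p\wedge q$, $v=p\wedge q$ and $w=p\wedge\neg q$.
For each original clause, we bring together copies of the three opposite literals, and a clause in the last row says that one of these copies is false.
The new formula has polynomial size, and it is satisfiable exactly when the original one is.

\textbf{Wires.}
Fix a layered formula.
Number its variables $x_1,x_2,\dots$ and its clauses row by row.
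Number the occurrences $b=1,2,\dots$ by clause, and within a clause by variable.
Put points $S_1,S_2,\dots$ from left to right on a horizontal line, and points $P_1,N_1,P_2,N_2,\dots$ on a lower line.
If $b$ is an occurrence of $x_j$, \emph{wire} $b$ is the segment from $S_b$ to $P_j$ or to $N_j$, according as $b$ is positive or negative.

Wires of equal sign do not cross.
A negative wire from clause row $t$ ends in variable row $t$, and a positive wire that starts to its right ends in a later row.
Therefore:
\begin{itemize}
\item[(W)] If two wires cross, the one that starts on the left is positive and the other is negative.
\end{itemize}
Let $H$ be the plane graph formed by the wires, with a vertex at each crossing.

\subsection{Gadgets}

\textbf{Room gadget.}
A \emph{room} is a region assembled from the blocks in Figure \ref{blocks}.
It runs from a left end to a right end, and plain blocks alternate with the other blocks.
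It has one \emph{upper wall} and one or more \emph{lower walls}, which are separated by joints.
Rooms may be rotated and reflected.

\begin{figure}[htbp]
\begin{verbatim}
     left   plain    upper   lower   door   joint   right
     end             hole    hole                   end

      u     uuuuuu    uuu     uuu    uuu     uuu    uuuu
      u     XXXXXX    X.X     XXX    uBu     XXX    uuXu
      u     XXXXXX    XXX     XXX    X.X     XXX    XX*u
      u     XXXXXX    XXX     X.X    XcX     Xdd    uuXu
      #     cccccc    ccc     ccc    ccc     c#d    #uuu
\end{verbatim}
\caption{Blocks of a room. Lower-case letters are white stones, and dots are empty points. The symbols \texttt{X}, \texttt{B} and \texttt{*} are black stones of the room, and \texttt{\#} is a black stone outside it.}
\label{blocks}
\end{figure}

The initially empty points of a room are its \emph{holes}, and a hole in a door block is a \emph{door}.
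Each hole is adjacent to exactly one chain, its \emph{owner}.
No chain will own two holes of the same room.
The stone \texttt{B} is the \emph{bait} of its door.
If White plays at the door, he captures the bait, and that point becomes a region that is vital for both the upper wall and the owner.
The point \texttt{*} is the \emph{trap}, which matters only in Section 4.3.
Rooms have the following property.
\begin{itemize}
\item[(R)] Delete from a room at most one hole and at most one further point.
Except for the bait of a deleted door and for parts of the right end, every remaining component has a point that is adjacent to no wall and to no deleted point.
\end{itemize}
Indeed, such a component contains a plain block less at most one point, and one of the six points in the middle row of that block will do.

\textbf{Rule gadget.}
The \emph{rule} $C\Leftarrow C_1,\dots,C_r$ is a room with upper wall in $C$, lower walls in $C_1,\dots,C_r$, and a single upper hole.
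It supports $C\in X$ exactly when $C_1,\dots,C_r\in X$.
The rule $C\Leftarrow C$ is called an \emph{eye} of $C$.
The chain $A$ has an eye and no other rule.

\textbf{Gate gadgets.}
We use rules to build a plane network of gates, which may have cycles.
An \emph{OR gate} is one chain $C$ with an eye and a rule $C\Leftarrow I$ for each input $I$.
The chain $C$ supplies all outputs.

An \emph{AND gate} has one chain $C_i$ for each incident arc, in cyclic order.
Each $C_i$ has an eye and one more rule.
This rule is $C_i\Leftarrow C_{i+1},I$ if arc $i$ is an input from $I$.
It is $C_i\Leftarrow C_{i+1}$ if arc $i$ is an output, and then $C_i$ supplies that output.
The chains and these rules form a ring, so the gadget is plane for any order of inputs and outputs.

If a living set contains an OR gate, it contains one of its inputs.
If it contains one chain of an AND gate, it contains the whole gate and all its inputs.
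Conversely, these conditions give two supports to every chain of the gate.

\textbf{Wire and crossover gadgets.}
Each of $S_b$, $P_j$ and $N_j$ becomes a chain.
Each edge of $H$ becomes an AND gate whose inputs are its two ends.
At a crossing, let $\alpha,\alpha'$ be the edges of the positive wire above and below it, and let $\beta,\beta'$ be those of the negative wire.
The crossing becomes the AND of the three OR gates
\[
\alpha\vee\beta,\qquad \alpha'\vee\beta,\qquad \alpha\vee\beta' .
\]
Each OR gate lies in the angle between its two edges, so the network is plane.

Each of $S_b$, $P_j$ and $N_j$ also gets a \emph{wire rule}.
For $S_b$, its lower wall is supplied by the first edge of wire $b$.
For $P_j$ and $N_j$, it is supplied by the OR of the one or two edges that end there.

\textbf{Variable gadget.}
For each $x_j$ we add the rules $P_j\Leftarrow N_j$ and $N_j\Leftarrow P_j$, and a room $V_j$ with upper wall $A$ and lower walls $P_j,N_j$.
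From its left end to its right end, $V_j$ has a door $p_j$ owned by $P_j$, a lower hole $n_j$ owned by $N_j$, and an upper hole $a_j$.
Leaving only $p_j$ empty means that $x_j$ is true, and leaving only $n_j$ empty means that it is false.

\textbf{Lock gadget.}
Put $S_0=A$.
For each occurrence $b$ we add a chain $D_b$ with an eye, and two rooms with upper wall $D_b$.
The room $Q_b$ has lower walls $S_{b-1},S_b$, and its only hole is a door $q_b$ owned by $S_b$.
The room $L_b$ has lower wall $S_b$, an upper hole $d_b$ and a lower hole $\ell_b$.
Thus $D_b$ has only one vital region, but we will see that Black cannot attack it early.

\textbf{Clause gadget.}
A clause with occurrences $b,\dots,b'$ becomes a room with upper wall $A$ and lower walls $D_b,S_b,\dots,D_{b'},S_{b'}$, in this order.
Its holes are doors $s_b,\dots,s_{b'}$, owned by $S_b,\dots,S_{b'}$.

\textbf{The board.}
The incidence graph of chains and rooms is plane.
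The room $Q_b$ lies between $S_{b-1}$ and $S_b$, with $D_b$ and $L_b$ above it and the clause rooms above these.
The rooms $V_j$ lie below $H$, and $A$ lies in the outer face; see Figure \ref{example}.
Take an orthogonal grid drawing of this graph with boxes as vertices, and magnify it by a polynomial factor.
Insert the rooms, and join the walls of each chain by white paths along the drawing, away from other chains and from the edge of the board.

Fill everything else with black stones, which we call \emph{filler}.
In each component of filler, leave three empty points that are far from each other and from all white stones.
This gives a legal position in polynomial time, and all liberties of white chains are holes.

\subsection{Strategies}

\textbf{White wins if the formula is unsatisfiable.}
White passes until Black has filled some $d_b$ or all the $a_j$.
Black captures nothing before this happens.
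Indeed, until the first capture every room keeps an empty hole, since suicide is forbidden.
Every chain other than $A$ and the $D_b$ owns the only hole of two rooms, so it cannot be captured first.
If $A$ or $D_b$ is captured first, the capturing move is in its eye, so its other liberties were filled earlier.
When White stops passing, there are three cases.

(1) Some $d_b$ is filled.
Then $\ell_b$ is empty, and White plays $q_b$.
The set $\{D_b,S_b\}$ is living: $D_b$ has its eye and the bait, and $S_b$ has $L_b$ and the bait.

(2) All $a_j$ are filled, and for some $j$ both $p_j$ and $n_j$ are empty.
White plays $p_j$.
The set $\{A,P_j,N_j\}$ is living: $A$ has its eye and the bait, $P_j$ has the bait and $P_j\Leftarrow N_j$, and $N_j$ has $N_j\Leftarrow P_j$ and the part of $V_j$ that contains $n_j$.

(3) All $a_j$ are filled, and every $V_j$ has exactly one empty hole.
These holes define an assignment, which falsifies some clause.
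White plays an empty door $s_b$ of that clause.
Let $x_j$ be the variable of $b$.
Take $A,S_b,P_j,N_j$, the edges and crossings of wire $b$, and the OR gates at these crossings and at the end of the wire.
Each of these OR gates has an edge of wire $b$ as an input, so all the gates are supported.
The chain $A$ has its eye and the bait, and $S_b$ has the bait and its wire rule.
The chains $P_j$ and $N_j$ get one support each from the rules between them.
The one at the end of wire $b$ also has its wire rule, and the other has $V_j$, because the literal is false.
So this set is living.

\textbf{Black wins if the formula is satisfiable.}
Black fixes a satisfying assignment.
As long as White passes, she plays the following \emph{line}.
\begin{enumerate}
\item In each clause room, fill all doors except one door of a true literal.
\item For each $j$, fill $n_j$ if $x_j$ is true and $p_j$ if it is false, and then fill $a_j$.
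\item Capture $A$ by playing in its eye.
\item For $b=1,2,\dots$ in turn: fill $q_b$, fill $d_b$, and capture $D_b$; then fill $\ell_b$, fill $s_b$ if it is empty, and capture $S_b$.
\item Capture the remaining chains by Benson's procedure.
\end{enumerate}
Steps 1--4 are legal, since each move that captures nothing is made in a room that keeps an empty hole or has lost a wall.
All moves of the line are on holes, and every position in it has the following properties.
\begin{itemize}
\item[(B1)] While $D_b$ is on the board, $\ell_b$ is empty. While $q_b$ is empty, so is $d_b$.
\item[(B2)] While $A$ is on the board, the set of empty holes of $V_j$ is neither $\{a_j\}$ nor $\{p_j,n_j\}$.
If it is a single hole, that hole agrees with the assignment, and all empty doors $s_b$ belong to true literals.
\item[(B3)] Vacated points are empty, and their neighbours are vacated or black.
For any empty point $h$, a black chain that touches a vacated point has a liberty that is neither $h$ nor adjacent to $h$.
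\end{itemize}
For the last statement, filler has its isolated empty points, a lone bait has three vacated neighbours, and any other black chain runs along the vacated wall for a whole plain block.

We claim that no position of the line has a living set, either before or after White plays a stone $h$.
In particular, step 5 is possible.
An empty point in the filler would be a suicide, so $h$ is vacated or is a hole.

Suppose that $h$ is vacated.
Then it is a chain by itself and captures nothing.
A region vital for it would contain a vacated neighbour $t$ of $h$.
Any other neighbour of $t$ is not white and is not adjacent to $h$.
Either that neighbour is empty, or by (B3) its black chain has a liberty that is not adjacent to $h$.
So no region is vital for $h$, and any living set was already living before the move.

It remains to treat the case that $h$ is a hole or no stone is played.
Suppose that $X$ is living.
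A support contains no filler and no vacated point.
So it is the bait of $h$ or a \emph{piece}, by which we mean any other component of a room after the deletion of $h$.
A piece without an empty hole has just been captured, and by (R) it is not vital.
Hence a supporting piece has exactly one empty hole, and it supports only the owner of that hole.

(1) If $D_b\in X$, it has a support besides its eye.
This is the bait of $q_b$, or a piece of $L_b$ in which only $d_b$ is empty.
By (B1), $h\in\{q_b,\ell_b\}$, and in both cases $S_b\in X$.
If $A\in X$, it is supported by the bait of some $s_b$ or $p_j$, or by a piece of some $V_j$ in which only $a_j$ is empty.
By (B2), $h$ then lies in a clause room or in some $V_j$.
Thus $X$ does not contain both $A$ and a chain $D_b$.
It follows that no piece of a clause room is a support, since a piece with an empty door touches both $A$ and some $D_b$.

(2) Suppose that $S_b\in X$, where $b\ge1$.
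No piece of $L_b$ supports $S_b$.
By (1), this would require $h=q_b$ with $d_b$ already filled, contrary to (B1).
Besides the wire rule, the possible supports are the bait of $s_b$, the bait of $q_b$, and $Q_b$.
They require $h=s_b$, $h=q_b$ and $h=\ell_b$ respectively.
Therefore the wire rule of $S_b$ is a support, and $X$ contains the start of no other wire.

(3) We continue this case, and assume that $b$ is a positive occurrence of $x_j$.
We first show that $X$ contains no crossing strictly to the right of wire $b$.
Otherwise take a highest one.
Its gate $\alpha\vee\beta$ puts in $X$ the preceding vertex of one of its two wires.
By (W), that vertex is also strictly to the right of wire $b$.
It is a higher crossing or the start of another wire, a contradiction.

So at every crossing on wire $b$ we have $\beta\notin X$.
If such a crossing is in $X$, its gate $\alpha'\vee\beta$ gives $\alpha'\in X$.
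The first edge of the wire is in $X$ by (2), so the whole wire is in $X$, including $P_j$.
By (W), the wires that end at $N_j$ lie strictly to the right of wire $b$.
Hence the wire rule of $N_j$ is not a support.

Since $h\notin V_j$, every possible support of $P_j$ other than its wire rule touches $N_j$.
So $N_j\in X$, and its supports must be $N_j\Leftarrow P_j$ and $V_j$.
Thus only $n_j$ is empty in $V_j$, and $A\in X$.
By (1) and (2), $h=s_b$.
By (B2), $x_j$ is false and its positive occurrence $b$ is true, a contradiction.
For a negative occurrence, exchange left with right, $\alpha$ with $\beta$, and $P_j$ with $N_j$.

(4) So $X$ contains the start of no wire, and by (1) it contains no $D_b$.
The argument with a highest crossing shows that $X$ contains no crossing.
Hence it contains no gate, and no wire rule is a support.
If $N_j\in X$, its supports are $N_j\Leftarrow P_j$ and a piece of $V_j$ in which only $n_j$ is empty.
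Then $P_j\in X$, and its second support can only be the bait of $p_j$.
So $h=p_j$, and before this move the empty holes of $V_j$ were exactly $p_j$ and $n_j$, contrary to (B2).
Thus no $N_j$ is in $X$.
Then $P_j$ has at most one support, so no $P_j$ is in $X$.
Finally, $A$ alone has only its eye.
This proves the claim.

When White has played his stone, Black fills one of the three empty points of a filler component.
This creates no living set, and it makes every later position differ from all earlier ones.
She then wins by Benson's procedure.

\subsection{The Example}

Figure \ref{example} shows the instance for the layered formula $(x_1\vee x_2)\wedge(\neg x_1\vee\neg x_2)$.
Black can choose $x_1$ true and $x_2$ false, leave $s_1,s_4,p_1,n_2$ empty, and capture $A$.
If she leaves $s_2$ instead of $s_1$, White waits until $a_2$ is filled and plays $s_2$.
He then has a living set that runs through the crossing $v$ to $V_2$.

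\begin{figure}[htbp]
\begin{verbatim}
        AAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAA
        A   [---- clause 1 ----]  [---- clause 2 ----]
        A    D1    |    D2    |    D3    |    D4    |
        A--(lock)-S1--(lock)-S2--(lock)-S3--(lock)-S4
        A          |           \       /            |
        A          |             \   /              |
        A          |               v                |
        A          |             /   \              |
        A          |           /       \            |
        A         P1 ======= N1         P2 ======= N2
        A         [---- V1 ---]         [---- V2 ---]
        AAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAAA
\end{verbatim}
\caption{The plan of an instance with one crossing.}
\label{example}
\end{figure}

It remains to show membership in NP.
While White passes, no black stone is removed, so Black places at most $n^2$ stones.
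A certificate lists her moves against a White who always passes.
For each position reached and each legal white move there, it also lists at most $n^2$ further stones that capture everything, preceded by a pass if a ko requires one.

All these arguments also apply under positional superko, which forbids a stone that recreates an earlier board position.
The certificate can be checked against the history, and each stone in the two strategies creates a new position.
We have proved the following theorem.

\begin{theorem}
If suicide is forbidden, Kill-all Go with one stone is NP-complete, under either the basic ko rule or positional superko.
\end{theorem}

\section{Complexity with Suicide Allowed}

\subsection{Overview of the Algorithm}

A suicide by Black empties a whole region, so a vital region need not stay vital.
Call a region \emph{tight} for a chain if all its points, empty or black, are adjacent to that chain.
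A set $W$ of white stones is \emph{secure} if it has a living set in which every chain has two tight supports.
This depends only on $W$.
If $W$ is secure, White wins by passing, since each tight support always provides a liberty.

A point $h\notin W$ is \emph{hot} for $W$ if $W\cup\{h\}$ is secure.
If an empty point $h$ is hot and $W$ is not secure, the chain of $h$ belongs to the new living set, so playing $h$ is not a suicide.
We use the following monotonicity.
\begin{itemize}
\item[(M)] Let $W'$ arise from $W$ by deleting whole chains.
If $W'$ is secure, so is $W$.
If $h\notin W$ is adjacent to no deleted stone and is hot for $W'$, then it is hot for $W$.
\end{itemize}
Indeed, a deleted point is adjacent to no white stone.
So a tight region contains no deleted point and touches none, and it is unchanged when the deleted chains are restored.

Let $W_0$ be the set of white stones of the given position.
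For a set $X$ of its chains, let $W_X$ be their union.
A \emph{guard} of $C\in X$ is a support of $C$, in the given position, that is tight for $C$ or contains a point that is hot for $W_X$.
A nonempty set $X$ is \emph{guarded} if each of its chains has two guards.
We will show that White wins with one stone exactly when some empty point is hot for $W_0$ or some set is guarded.

Both conditions can be tested in polynomial time.
To test security, start with all chains and repeatedly discard a chain with fewer than two tight supports.
This also finds the hot points.
By (M), a guard remains a guard when $X$ is enlarged.
So the same discarding procedure, with guards in place of tight supports, finds the largest guarded set if there is one.

\subsection{Strategies}

\textbf{White wins if one of the conditions holds.}
White passes whenever his stones are secure.
Otherwise, if an empty point is hot, he plays there.
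If $X$ is guarded, he passes until Black commits suicide in a guard that is not tight.
Until then, each guard remains vital and provides a liberty, so no chain of $X$ is captured.
After such a suicide, a point that is hot for $W_X$ is empty.
It touches no chain outside $X$, so by (M) it is hot for the current white stones, and White plays there.
This strategy for a guarded set also works if Black moves first.

\textbf{Black wins if neither condition holds.}
In this case $W_0$ is not secure.
Call a region of the given position \emph{closed} as long as none of its adjacent chains has been captured.
Black plays in stages, and she never plays on a vacated point.
At the start of each stage, every closed region will have its original contents.

Let $X$ be the set of chains on the board at the start of a stage.
Some $C\in X$ has at most one guard.
Black treats the regions that contain liberties of $C$ one at a time, leaving the guard for last.
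Let $R$ be such a region other than the guard.

(1) If $R$ has an empty point that is not adjacent to $C$, she fills the liberties of $C$ in $R$.
None of these moves is a suicide.
This case includes every region that has gained a vacated point.

(2) Otherwise $R$ is closed and is a support of $C$.
Since it is not a guard, it has a black point that is not adjacent to $C$, and it has no point that is hot for $W_X$.
Black fills $R$ until a suicide or a capture occurs.
Either event produces an empty point that is not adjacent to $C$, and she continues as in (1).

Finally she fills the liberties in the guard, if there is one.
The stage ends when $C$ is captured.
Every region in which she played touched $C$, so the regions that are still closed are unchanged.

We show that at no time is an empty point $h$ hot for the current set $W$ of white stones.
Suicides occur only in closed regions, so the black neighbours of vacated points stay on the board.
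Hence, if $h$ is not vacated, it is adjacent to no vacated point.
It was either empty at the start or emptied in (2), and so it was not hot for $W_0$ or for some earlier $W_X$.
By (M), it is not hot now.

Suppose that $h$ is vacated and hot.
By (M), $W$ is not secure, so the one-stone chain $\{h\}$ has two tight regions in $W\cup\{h\}$.
No two neighbours of $h$ are adjacent.
So each of these regions is a single point whose other neighbours lie in $W$.
Such a point is not vacated, and it was a one-point region just before the chain of $h$ was captured.
That chain therefore had two liberties just before its capture, which is impossible.

Consequently, after White plays his stone, his stones are not secure.
If his move is a suicide, this follows from (M).
Black passes once to lift any ko ban.
She then runs the same stages from the new position, counting only tight supports as guards, and captures everything.
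We have proved the following theorem.

\begin{theorem}\label{poly}
If suicide is allowed and the basic ko rule is used, White wins Kill-all Go with one stone if and only if some empty point is hot or some set of chains is guarded.
In particular, the problem is in P.
\end{theorem}

\subsection{The Reduction for Two Stones}

We reuse the position of Section 3, now with suicide allowed and two stones for White.
The traps let his second stone punish a suicide.

\textbf{White wins if the formula is unsatisfiable.}
White waits as in Section 3.3.
If Black commits suicide in a room, he plays its trap, and the upper wall has two one-point eyes.
Otherwise every room keeps an empty hole, and a suicide in the filler only adds liberties.
So Black captures nothing before White uses his first stone to make one of the three living sets.
Each support listed for these sets is a bait, which is tight, or contains a trap, which is hot.
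Hence the set is guarded, and White wins with his second stone.

\textbf{Black wins if the formula is satisfiable.}
Black follows her line until White plays his first stone $h$.
If this is a suicide that removes an original chain, we count all the removed points as vacated.
There is no living set after the move.
This was proved in Section 3.3 for a move that is not a suicide, and a suicide creates no new vital region.
By (B3), every empty neighbour of a vacated point is still vacated.

We show that an empty hot point $h'$ must be a trap.
Add $h'$ to the white stones, and let $R$ be a region that is tight for a chain $Z$.
Suppose that $R$ contains a vacated point $t$.
The stone of $Z$ next to $t$ is a new stone on a vacated point, so $Z\subseteq\{h,h'\}$.
At least two of the four neighbours of $t$ are not white, so $R$ has at least three points.
But no three neighbours of a single stone, or of two adjacent stones, form a connected set.
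Thus $R$ contains no vacated point.
It contains no filler either.
By (R), it is the bait of $h$ or $h'$, or a part of a right end that is cut off by $h'$.
In the last case, $h'$ was emptied by $h$ and lies in the same room.

Suppose that a bait is one of the tight supports that make $h'$ hot.
The owner of its door needs a second tight support.
A part of the right end of the same room does not touch that owner, so the second support is another bait.
The two doors are then $s_b$ and $q_b$ for some $b$.
This puts $A$ in the living set with only one tight support, a contradiction.
Hence $h'$ cuts two regions off a right end, which means that $h'$ is the trap.

The stone $h$ captures stones in at most one room, so at most one trap is empty.
Black fills it if there is one, and passes otherwise.
By (R), filling it creates no living set.
Now no empty point is hot, and no set is guarded, since a guarded set is living.
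Black wins by Theorem \ref{poly}.
We have proved the following theorem.

\begin{theorem}
If suicide is allowed and the basic ko rule is used, Kill-all Go with two stones is NP-hard.
\end{theorem}

\section{Conclusion}

Assume the basic ko rule and $\mathrm{P}\ne\mathrm{NP}$.
Then the least number of white stones for which Kill-all Go has no polynomial algorithm is one if suicide is forbidden, and two if it is allowed.
With suicide, guarded sets extend Benson's characterization by one defensive move.
Without suicide, survival with one move has no certificates that can be checked in polynomial time, unless $\mathrm{NP}=\mathrm{coNP}$.

Three questions remain.
We have not proved hardness for a fixed $k\ge2$ when suicide is forbidden, because White can then live in a lock by playing $d_b$ and $q_b$.
We do not know whether the problem with suicide and two stones lies in NP.
We also do not know whether the problem with suicide and one stone remains in P under superko, where a pass does not lift a ban on recapturing.

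\end{document}
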